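\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb,url}
\providecommand{\keywords}[1]{\par\addvspace\baselineskip
\noindent{\bf Keywords:}\enspace\ignorespaces#1}
\newcommand{\bsquare}{\hfill\hbox{\rule{6pt}{6pt}}}
\newcommand{\bfa}{{\bf a}}
\newcommand{\bfc}{{\bf c}}
\newcommand{\bfd}{{\bf d}}
\newcommand{\bfe}{{\bf e}}
\newcommand{\bff}{{\bf f}}
\newcommand{\bfr}{{\bf r}}
\newcommand{\bfs}{{\bf s}}
\newcommand{\bfu}{{\bf u}}
\newcommand{\bfx}{{\bf x}}
\newcommand{\A}{{\bf A}}
\newcommand{\B}{{\bf B}}
\newcommand{\I}{{\bf I}}
\newcommand{\bLambda}{{\bf \Lambda}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}
\mainmatter

\title{Estimation of causal orders beyond LiNGAM:\\
robustness against latent confounders implies robustness against nonlinearity and selection}
\author{Claude}
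\date{Autonomous unpublished manuscript}
\titlerunning{Estimation of causal orders beyond LiNGAM}
\institute{}
\maketitle

\begin{abstract}
Some methods for the linear non-Gaussian acyclic model (LiNGAM) remain correct in the presence of latent confounders. We show that this kind of robustness implies others. Take a smooth nonlinear acyclic model with latent variables and selection bias. For almost all noise distributions, there is a latent variable LiNGAM with the same covariance matrix and exactly the same independence relations among linear combinations of the observed variables. Its connection strengths can be taken to be the derivatives of the true mechanisms at any chosen unit. Hence every method that uses only this information, and is correct for all latent variable LiNGAMs, is also correct for the nonlinear model. The main tool is a nonlinear Darmois--Skitovitch theorem that holds simultaneously for all members of any analytic family of statistics.
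\keywords{causal discovery, latent confounders, selection bias, faithfulness, Darmois--Skitovitch theorem, independent component analysis}
\end{abstract}

%%%%%%%%
\section{Introduction}
Non-Gaussianity makes the causal ordering of a linear acyclic model identifiable \cite{Shimizu06}. Real data seldom follow this model exactly, so one would like a method to withhold the conclusions that the data do not support. Tashiro, Shimizu, Hyv\"arinen and Washio \cite{Tashiro12} gave such a method. It orders a variable only if certain regression residuals are independent of their regressors. They proved it correct under one violation of LiNGAM, namely latent confounders. Many other methods also rest on independence between linear combinations of the observed variables \cite{Entner11,Tashiro14,Maeda20,Dai22,Wang23}, and equivalence of linear non-Gaussian models with latent variables has now been characterized \cite{Dai26}.

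These guarantees assume linear effects and unbiased sampling. But a user does not know which assumption has failed, and nonlinearity or selection might create an independence that has no causal meaning. In this paper, we prove that for almost all noise distributions this does not happen. More precisely, to any method based on covariances and independence of linear combinations, nonlinearity and selection look {\it exactly} like additional latent confounders. Correctness can therefore be transferred from the linear model without examining the method.

The difficulty is that the tested combinations are chosen from the data. There is a continuum of them, so it is not enough that each fixed spurious independence is unlikely. We exclude all of them at once. The proof applies to every analytic family of statistics, including polynomials and neural networks with analytic activations and bounded inputs.

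Section~\ref{sec:back} recalls the linear model and the closest earlier results. Section~\ref{sec:main} states the theorems, Section~\ref{sec:ex} shows their use and their limits on examples, and Section~\ref{sec:conc} concludes.

%%%%%%%%
\section{Background: latent variable LiNGAM and faithfulness}\label{sec:back}
The latent variable LiNGAM \cite{Hoyer08} for $\bfx\in\RR^p$ is
\begin{equation}
\bfx=\B\bfx+\bLambda\bff+\bfe. \label{eq:lv}
\end{equation}
The entries of $\bfe$ and $\bff$ are mutually independent and non-Gaussian, with finite non-zero variances. Each column of $\bLambda$ has at least two non-zero entries, and the graph of $\B$ is acyclic. The matrix $\A=(\I-\B)^{-1}$ contains the total effects. When we allow cycles, we only require $\I-\B$ to be invertible. By the Darmois--Skitovitch (D-S) theorem \cite{Darmois53}, two linear forms $\bfc^T\bfx$ and $\bfd^T\bfx$ are independent only if no entry of $\bfe$ or $\bff$ occurs in both.

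The hybrid algorithm of \cite{Tashiro12} has two stages. The top-down stage finds a variable that is independent of each residual obtained by regressing another variable on it, passes to these residuals, and repeats. The bottom-up stage returns to the original variables. It finds an unordered variable whose residual on all the other remaining variables is independent of each of them, removes it, and repeats. The output is an ordered head, an unordered middle and an ordered tail. Strengths are obtained by regressing each ordered variable on its predecessors.

For nonlinear models, the causal meaning of independent residuals is commonly assumed. It appears as a residual faithfulness condition in \cite{Maeda21,Pham25}, and as a proxy that is valid outside pathological cases in \cite{Schultheiss23}. Three lines of work justify assumptions of this kind.

First, ordinary faithfulness is typical in parametric \cite{Spirtes93,Meek95} and nonparametric \cite{Boeken24} Bayesian networks. This concerns a finite list of conditional independences. Second, Garrabrant \cite{Garrabrant21} and Mayer \cite{Mayer24} characterized when {\it fixed} functions of independent sources are (conditionally) independent for all source distributions. Third, Tramontano, Drton and Etesami \cite{Tramontano24} studied linear equations with nonlinearly confounded errors. They assumed a D-S property for all linear forms and showed it to be generic in two classes of error distributions. There the effects among observed variables are linear, and genericity refers to the joint law of the errors. Below, the mechanisms and the selection rule are arbitrary and fixed, only the marginal laws of the sources vary, and the statistics may be fitted to the distribution.

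%%%%%%%%
\section{A transfer principle}\label{sec:main}
We consider the model
\begin{equation}
x_i=h_i(\bfx_{(-i)},\bfu,e_i),\qquad i=1,\dots,p. \label{eq:gen}
\end{equation}
The {\it sources} $\bfs=(s_1,\dots,s_m)=(\bfe,\bfu)$ are independent real random variables with finite moments of all orders, and $\bfu$ is latent. A value of $\bfs$ is called a {\it unit}. The $h_i$ are $C^1$ with $\partial h_i/\partial e_i\ne0$ everywhere. We assume that (\ref{eq:gen}) has a unique solution $\bfx(\bfs)$, which is $C^1$ and of polynomial growth. In the acyclic case only the growth condition is a restriction. A unit enters the sample with probability $w(\bfs)$, where $w$ is continuous and $0<w\le1$. If $s_k$ has law $Q_k$, the sampled units thus follow
\begin{equation}
P_Q(d\bfs)\propto w(\bfs)\,Q_1(ds_1)\cdots Q_m(ds_m). \label{eq:sel}
\end{equation}
Expectations and independence always refer to $P_Q$. The $Q_k$ need not be normalized. The model allows interactions, heteroscedastic noise, nonlinear confounding, and selection on observed and latent variables.

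Call two sources {\it linked} if some mixed second difference of $\log w$ in these two coordinates is non-zero. The connected components of this relation are called {\it blocks}. An increment of $\log w$ in one source does not depend on sources in other blocks. Hence $w=\prod_C w_C(\bfs_C)$, the product being over blocks, and the $\bfs_C$ are independent under $P_Q$. Without selection every source is its own block. Two functions of $\bfs$ are {\it separated} if there is no block on which both depend. Separated functions are independent for every $Q$.

We next say what ``almost all'' means. Fix any laws $R_1,\dots,R_m$ with finite moments and any $\varepsilon>0$. Enumerate the Gaussian laws with rational mean and variance. Multiply them by positive constants so small that the resulting measures $K_1,K_2,\dots$ have a sum with finite moments and mass at most $\varepsilon$. Put
\begin{equation}
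Q_k(v)=R_k+\sum_{l=1}^\infty v_{kl}K_l, \label{eq:prior}
\end{equation}
where the $v_{kl}$ are independent and uniform on $[0,1]$. A statement holds for {\it almost all source laws} if, for every such choice, it holds for $Q(v)$ with probability one. Thus one may start from any noise distributions, and the perturbation can be as small and as smooth as one likes.

Finally, let $\Theta\subset\RR^r$ be open. Real functions $y_\theta(\bfs)$, $\theta\in\Theta$, form an {\it analytic family} if every point of $\Theta$ has a complex neighborhood on which $y_\theta(\bfs)$ extends to a function that is holomorphic in $\theta$, continuous in $(\theta,\bfs)$, and bounded by one polynomial in $\|\bfs\|$. The linear forms $\bfc^T\bfx(\bfs)$, with $\theta=\bfc$, are the basic example. Analyticity in $\bfs$ is not required.

\begin{theorem}[Nonlinear D-S theorem]\label{thm:ds}
Let $y_\theta$ and $z_\theta$, $\theta\in\Theta$, be analytic families. For almost all source laws, the following holds simultaneously for all $\theta\in\Theta$: $y_\theta$ and $z_\theta$ are independent if and only if they are separated. \qed
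\end{theorem}

The two families may have different parameters, since $\Theta$ can be a product. As the exceptional set is common to all $\theta$, it does not matter how the parameters are fitted. Countably many families can be treated together, which gives the following.

\begin{corollary}\label{cor:net}
For almost all source laws, any two independent polynomials in $\bfx$ are separated. If $\bfx$ is bounded, the same holds for all functions $\phi(\theta,\bfx)$, where $\phi$ belongs to a given countable collection of real analytic functions on spaces $\RR^r\times\RR^p$, and $\theta$ is arbitrary. \qed
\end{corollary}

The collection may consist of all architectures of tanh networks, together with the residuals of all additive, location-scale and post-nonlinear models built from them. The corollary also bears on nonlinear independent component analysis. Without selection, if $m$ such functions are non-constant and pairwise independent, then each depends on exactly one source, and these sources are distinct.

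For linear forms, the exceptional laws satisfy one polynomial equation, and finitely many moments suffice to test independence. Let $\cM$ be the set of finite positive measures on $\RR$ with finite moments. Convergence in $\cM$ means weak convergence together with convergence of all moments.

\begin{theorem}\label{thm:alg}
For every model (\ref{eq:gen})--(\ref{eq:sel}) there are an integer $n_0$ and a polynomial $g(Q)$ in finitely many of the moments $\int w\,\bfx^\gamma\,dQ$ with the following properties. The set $\{g\neq0\}$ is open and dense in $\cM^m$. On this set, two linear forms $y=\bfc^T\bfx$ and $z=\bfd^T\bfx$ are separated whenever $E(y^\alpha z^\beta)=E(y^\alpha)E(z^\beta)$ for all $\alpha+\beta\le n_0$. \qed
\end{theorem}

Call $Q$ {\it regular} if each $Q_k$ has full support and any two independent linear forms of $\bfx$ are separated. By Theorem~\ref{thm:ds}, almost all source laws are regular.

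We now compare (\ref{eq:gen}) with (\ref{eq:lv}). The {\it signature} of a random vector $\bfx$ consists of its covariance matrix and the set of all pairs of subspaces $U,V\subset\RR^p$ such that $(\bfc^T\bfx)_{\bfc\in U}$ is independent of $(\bfd^T\bfx)_{\bfd\in V}$. It determines all least squares coefficients and the answers to all independence tests between residuals. The connection strengths, loadings and total effects {\it of the unit} $\bfs$ are
\[
\B(\bfs)=\Big[\frac{\partial h_i}{\partial x_j}\Big],\qquad
\bLambda(\bfs)=\Big[\frac{\partial h_i}{\partial u_k}\Big],\qquad
\A(\bfs)=(\I-\B(\bfs))^{-1},
\]
with the derivatives evaluated at that unit. The inverse exists because $(\I-\B(\bfs))\,\partial\bfx/\partial\bfe$ is an invertible diagonal matrix.

The graph of (\ref{eq:gen}) has an edge into $x_i$ from each argument on which $h_i$ depends. An acyclic model is {\it non-cancelling} if each $x_i(\bfs)$ depends on every source that has a directed path to $x_i$. For (\ref{eq:lv}), this is the weak form of faithfulness which says that total effects along existing paths are non-zero.

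\begin{theorem}[Linear counterpart]\label{thm:lin}
Let $Q$ be regular.
\begin{enumerate}
\item[(a)] For every unit $\bfs^\circ$ there is a model (\ref{eq:lv}), without selection, that has the same signature as $\bfx$ and has $\B=\B(\bfs^\circ)$. Every column of $\bLambda(\bfs^\circ)$ with at least two non-zero entries is proportional to a column of its $\bLambda$. It is acyclic if (\ref{eq:gen}) is.
\item[(b)] If (\ref{eq:gen}) is acyclic and non-cancelling, there is a non-cancelling latent variable LiNGAM with the same signature and the same ancestor relation among the observed variables. \qed
\end{enumerate}
\end{theorem}

By a {\it claim} we mean a property of $(\B,\bLambda)$ that is preserved when columns of $\bLambda$ are deleted, permuted or rescaled, and that ignores columns with fewer than two non-zero entries. Examples are a partial causal ordering, a value or a bound for a direct or total effect, and the absence of a confounder between two variables. A {\it signature method} is a procedure whose possible outputs, at infinite sample size, depend only on the signature.

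\begin{corollary}[Transfer principle]\label{cor:transfer}
Fix an acyclic model (\ref{eq:gen})--(\ref{eq:sel}). For almost all source laws, the following hold for all signature methods at once.
\begin{enumerate}
\item[(a)] If the claims made by the method are true in every latent variable LiNGAM, then the claims it makes on $\bfx$ are true of $(\B(\bfs),\bLambda(\bfs))$ for every unit $\bfs$.
\item[(b)] If its statements about the presence or absence of ancestor relations are true in every non-cancelling latent variable LiNGAM, and (\ref{eq:gen}) is non-cancelling, then those it makes on $\bfx$ are true in (\ref{eq:gen}). \qed
\end{enumerate}
\end{corollary}

Indeed, an output on $\bfx$ is a possible output on each linear counterpart. In particular, if such a method reports a number as a causal effect, then the effect equals that number for {\it every} unit. The linearity of that effect is now a conclusion and no longer an assumption. Guarantees that need more than (a) or (b), such as a bow-free graph or generic coefficients, do not transfer automatically.

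The hybrid algorithm needs no faithfulness, and it also tolerates feedback.

\begin{corollary}\label{cor:hybrid}
Let $Q$ be regular, and suppose that $\A(\bfs)$ never has a zero diagonal entry, as is the case for acyclic models. Run the algorithm of \cite{Tashiro12} with exact pairwise independence tests. Then, at every unit, $\partial h_i/\partial x_j=0$ whenever the output places $x_i$ before $x_j$. For every ordered variable $x_j$, the returned strengths equal $\partial h_j/\partial x_i$ at every unit, and the residual of $x_j$ is separated from all its predecessors. \qed
\end{corollary}

The remaining proofs are in the appendix. The idea behind Theorem~\ref{thm:ds} is as follows. Sard's theorem shows that an independence at a typical law can be maintained, to infinite order, by adjusting $\theta$ as the law changes. By analyticity it can then be maintained for all nearby laws, including laws on finite grids. On a finite grid the whole continuum of statistics has only finitely many level sets, and there the theorem is elementary.

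%%%%%%%%
\section{Examples on artificial models}\label{sec:ex}
We first use the transfer principle on a new rule. Suppose that, for some $a\ne0$ and $b$,
\begin{equation}
x_2-ax_1\ \mbox{ is independent of }\ x_1\ \mbox{ and of }\ x_3-bx_2. \label{eq:rule}
\end{equation}
In a latent variable LiNGAM, the D-S theorem shows that the first three entries $(t_1,t_2,t_3)$ of any column of $\A$ either satisfy $t_2=at_1$ or are proportional to $(0,1,b)$. The first column has $t_1=1$, so $t_2=a\neq0$ and $x_1$ is an ancestor of $x_2$. The second column therefore has $(t_1,t_2)=(0,1)$, which forces $t_3=b$. So the total effect of $x_2$ on $x_3$ is $b$. By Corollary~\ref{cor:transfer}, (\ref{eq:rule}) has the same consequence at every unit of any acyclic model (\ref{eq:gen})--(\ref{eq:sel}), for almost all source laws. The rule applies, for instance, to
\[
x_1=h_1(u,e_1),\qquad x_2=ax_1+e_2,\qquad x_3=bx_2+h(x_1,u,e_3),
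\]
with any selection on $(x_1,u)$. Here both the root and the sink are confounded.

The next four examples show that the restrictions in our results are needed. None involves selection.

{\it Some laws must be excluded.} For independent standard Gaussian sources, $s_1+s_2$ and $s_1-s_2$ are independent but not separated.

{\it The statistics must be restricted.} Let $y=s_1$ and $z_\theta={\rm sign}(s_1)\,{\rm sign}(s_2-\theta)$. For all continuous source laws these are independent when $\theta$ is a median of $s_2$. Thus Theorem~\ref{thm:ds} can fail for a non-analytic family with a single parameter. It also fails for the class of all smooth statistics, by the construction of \cite{Hyvarinen99}.

{\it Third cumulants cannot be added to the signature.} Let $x_1=e_1$, $x_2=e_2$ and $x_3=x_1x_2+e_3$. Then $x_1$ and $x_2$ are independent, while ${\rm cum}(x_1,x_2,x_3)={\rm var}(e_1){\rm var}(e_2)\ne0$. No model (\ref{eq:lv}) has both properties, since the second requires a source common to $x_1$ and $x_2$.

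{\it Feedback is not a form of confounding.} Let $x_1=ax_2+e_1$ and $x_2=bx_1+e_2$ with $ab\ne0,1$. In a model (\ref{eq:lv}) with the same signature, each column of $\A$ is proportional to $(1,b)^T$ or $(a,1)^T$. An acyclic model has a column with a zero entry, so every linear counterpart is cyclic.

%%%%%%%%
\section{Conclusions}\label{sec:conc}
For almost all noise distributions, covariances and independence of linear forms cannot distinguish nonlinearity or selection from latent confounding. A method based on them that is correct under all latent confounding is therefore correct under these violations too. Such a method may still report little when the mechanisms are strongly nonlinear. Our results concern infinite samples, and the proof of Theorem~\ref{thm:alg} gives no bound on $n_0$. Explicit bounds, and error rates for approximately independent statistics, remain open.

%%%%%%%%
\section*{Appendix: Proofs of the theorems}
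\begin{theorem}[D-S theorem \cite{Darmois53}]
Let $\xi_1,\dots,\xi_n$ be independent. If $\sum_j\alpha_j\xi_j$ and $\sum_j\beta_j\xi_j$ are independent, then $\alpha_j\beta_j=0$ for each $\xi_j$ that is neither Gaussian nor constant. \qed
\end{theorem}

We use some standard facts about $\cM$. Its topology is given by the bounded Lipschitz norm and the moments, so it is metrizable and each point has a base of convex neighborhoods. If $Q^n\to Q$ in $\cM^m$, the product measures converge weakly and have bounded moments of each order. Hence integrals of continuous functions of polynomial growth converge. The finitely supported measures are dense in $\cM$, and so are the finite non-negative combinations of the $K_l$.

We first treat finite grids. The factorization argument is due to Garrabrant \cite{Garrabrant21}, and we include it in the form that we need.

\begin{lemma}\label{lem:grid}
Let $X\subset\RR^m$ be finite. There is a dense set of $Q\in\cM^m$ with the following properties. The support of $P_Q$ is a finite grid $\Omega=\Omega_1\times\dots\times\Omega_m$ containing $X$. If $y,z:\Omega\to\mathbb{C}$ satisfy $E(y^\alpha z^\beta)=E(y^\alpha)E(z^\beta)$ for all $\alpha,\beta$, then there is no block on which both $y$ and $z$ depend as functions on $\Omega$.
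\end{lemma}

\subsubsection*{Proof of Lemma~\ref{lem:grid}}
Take any grid that contains $X$ and, for each pair of linked sources, the four points of a non-zero mixed difference. Let $t_{k\omega}>0$ be the mass of $Q_k$ at $\omega\in\Omega_k$. For $Y\subset\Omega$ define the polynomial
\[
N_Y(t)=\sum_{\bfs\in Y}w(\bfs)\prod_k t_{ks_k}.
\]
There are finitely many polynomials $N_{Y\cap Z}N_\Omega-N_YN_Z$ with $Y,Z\subset\Omega$. Choose $t$ so that each of them either is identically zero or does not vanish at $t$. The measures so obtained are dense, because one can add points of small mass to any finitely supported measure and then perturb the masses.

Let $Y$ and $Z$ be non-empty level sets of $y$ and $z$. By interpolation, their indicators are polynomials in $y$ and in $z$, respectively. So $Y$ and $Z$ are independent events, and by the choice of $t$,
\begin{equation}
N_{Y\cap Z}N_\Omega=N_YN_Z\quad\mbox{as polynomials.} \label{eq:factor}
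\end{equation}
For each block $C$, the polynomial $L_C=\sum_{\bfs_C}w_C(\bfs_C)\prod_{k\in C}t_{ks_k}$ divides $N_\Omega$. It is homogeneous of degree one in each group $(t_{k\omega})_\omega$ with $k\in C$. A proper factorization would thus split $C$ into two non-empty parts over which $w_C$ is a product on the grid. This is impossible, since the grid witnesses a link between the parts. Hence $L_C$ is irreducible.

By (\ref{eq:factor}), either $L_C$ divides $N_Y$ for all level sets $Y$, or it divides $N_Z$ for all level sets $Z$. In the first case, the quotient $N_Y/L_C$ contains no variable from the groups in $C$. Comparing coefficients, $1_Y(\bfs)w(\bfs)/w_C(\bfs_C)$ does not depend on $\bfs_C$. Then neither does $1_Y$, for any $Y$, and so neither does $y$. The second case is symmetric. \bsquare

\subsubsection*{Proof of Theorem~\ref{thm:ds}}
We only have to show that independence implies separation.

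\medskip\noindent
i) {\it A countable ring.} Consider the functions
\begin{equation}
(\theta,Q)\mapsto\int w\;\partial_\theta^\gamma\big(y_\theta^\alpha z_\theta^\beta\big)\,dQ_1'\cdots dQ_m', \label{eq:gens}
\end{equation}
where $\alpha,\beta\ge0$, $\gamma$ is a multi-index, and each $Q_k'$ is either the argument $Q_k$ or one of the fixed measures $K_l$. They are also defined when the $Q_k$ are differences of elements of $\cM$. Let $\cF$ be the ring they generate over the integers. It is countable.

By Cauchy's formula, the integrands are continuous and of polynomial growth, locally uniformly in $\theta$. Thus each $f\in\cF$ is continuous on $\Theta\times\cM^m$. It is real analytic in $(\theta,Q)$ when $Q$ is restricted to a finite-dimensional affine space. Write $\partial_{kl}$ for the derivative as $Q_k$ moves in the direction $K_l$. The ring $\cF$ is closed under $\partial_{kl}$ and under derivatives in $\theta$. With $M_{\alpha\beta}=\int w\,y_\theta^\alpha z_\theta^\beta\,dQ$, it contains
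\begin{equation}
D_{\alpha\beta}=M_{\alpha\beta}M_{00}-M_{\alpha0}M_{0\beta}, \label{eq:D}
\end{equation}
which vanishes exactly when $E(y_\theta^\alpha z_\theta^\beta)=E(y_\theta^\alpha)E(z_\theta^\beta)$.

\medskip\noindent
ii) {\it The exceptional set.} Call $v$ exceptional if there are $n\geq1$, $F\in\cF^n$, indices $k,l$ and $\theta\in\Theta$ such that, at $(\theta,Q(v))$,
\begin{equation}
F=0,\qquad {\rm rank}\,\partial_\theta F<n,\qquad {\rm rank}\,[\partial_\theta F,\ \partial_{kl}F]=n. \label{eq:exc}
\end{equation}
Fix $F,k,l$. The cube of all $v$ is compact and metrizable in the product topology, and $v\mapsto Q(v)$ is continuous. The pairs $(\theta,v)$ satisfying (\ref{eq:exc}) form the intersection of a closed and an open set, which is $\sigma$-compact. Its projection to the cube is therefore measurable.

Now fix all coordinates of $v$ except $v_{kl}$. The points $(\theta,v_{kl})\in\Theta\times\RR$ that satisfy the first and third conditions in (\ref{eq:exc}) form a $C^\infty$ manifold. Where the second also holds, some covector annihilates $\partial_\theta F$ but not $\partial_{kl}F$, so every tangent vector has zero $v_{kl}$-component. Such a point is a critical point of the function $v_{kl}$ on the manifold. By Sard's theorem the critical values have measure zero. Fubini's theorem and the countability of $\cF$ show that the exceptional $v$ have probability zero.

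\medskip\noindent
iii) {\it Independence persists to infinite order.} Let $v$ be non-exceptional, put $Q^0=Q(v)$, and suppose that $y_{\theta^0}$ and $z_{\theta^0}$ are independent under $P_{Q^0}$. The ideal
\[
\mathcal{I}=\{f\in\cF: f(\theta^0,Q^0)=0\}
\]
contains every $D_{\alpha\beta}$. Choose $G=(G_1,\dots,G_\rho)\in\mathcal{I}^\rho$ with linearly independent $\theta$-gradients at $(\theta^0,Q^0)$ and with $\rho\geq 0$ maximal. (This device is borrowed from desingularization arguments such as that in \cite{Wilkie96}.) Choose $\rho$ coordinates $\theta'$ of $\theta$ such that $J=\det\partial_{\theta'}G$ is non-zero at this point, and hold the other coordinates fixed at their values in $\theta^0$. If $\rho=0$, put $J=1$.

The implicit function theorem with a parameter gives a convex neighborhood $\mathcal{U}\subset\cM^m$ of $Q^0$ and a continuous, locally unique $\theta(Q)$ on $\mathcal{U}$ with
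\[
\theta(Q^0)=\theta^0,\qquad G(\theta(Q),Q)=0,\qquad J(\theta(Q),Q)\ne0.
\]
On any finite-dimensional affine space of signed measures through a point of $\mathcal{U}$, this solution extends analytically to a neighborhood of that point. Write $f^*(Q)=f(\theta(Q),Q)$, and define
\[
\delta_{kl}f=\det\begin{bmatrix}\partial_{\theta'}G&\ \partial_{kl}G\\ \partial_{\theta'}f&\ \partial_{kl}f\end{bmatrix}\in\cF.
\]
Implicit differentiation and the Schur complement formula give $(\delta_{kl}f)^*=J^*\,\partial_{kl}(f^*)$.

Let $f\in\mathcal{I}$ and $F=(G,f)$. By maximality, $\partial_\theta F$ has rank $\rho$ at $(\theta^0,Q^0)$. Since $v$ is not exceptional, $[\partial_\theta F,\partial_{kl}F]$ cannot have rank $\rho+1$ there. Hence $\delta_{kl}f\in\mathcal{I}$. Moreover,
\[
\partial_{kl}\frac{f^*}{(J^*)^n}=\frac{(J\,\delta_{kl}f-nf\,\delta_{kl}J)^*}{(J^*)^{n+2}},
\]
and the function in the numerator again belongs to $\mathcal{I}$. By induction, every iterated derivative $\partial_{k_1l_1}\cdots\partial_{k_nl_n}(f^*)$ vanishes at $Q^0$.

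\medskip\noindent
iv) {\it The moment equations persist on $\mathcal{U}$.} Let $f\in\mathcal{I}$ and $\nu=\nu^+-\nu^-$ with $\nu^\pm\in\cM^m$. Denote by $T_n(\nu)$ the $n$-th derivative of $\tau\mapsto f^*(Q^0+\tau\nu)$ at $\tau=0$. By implicit differentiation, $T_n(\nu)$ is a fixed polynomial in $1/J(\theta^0,Q^0)$ and in finitely many integrals (\ref{eq:gens}) at $\theta^0$, where each $Q_k'$ is $Q_k^0$, $\nu_k$ or some $K_l$. So $T_n$ is continuous in $(\nu^+,\nu^-)$. By iii), it vanishes when all $\nu_k^\pm$ are finite non-negative combinations of the $K_l$. These are dense, so $T_n(\nu)=0$ for all $\nu$ and $n$.

Now let $Q\in\mathcal{U}$ and $\nu=Q-Q^0$. Since $\mathcal{U}$ is convex, $\tau\mapsto f^*(Q^0+\tau\nu)$ is defined and analytic on $[0,1]$. Its Taylor series at zero vanishes, so $f^*(Q)=0$. In particular,
\begin{equation}
D_{\alpha\beta}(\theta(Q),Q)=0\qquad\mbox{for all }Q\in\mathcal{U}\mbox{ and all }\alpha,\beta. \label{eq:persist}
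\end{equation}

\noindent
v) {\it Passing to a grid.} Suppose that $y_{\theta^0}$ and $z_{\theta^0}$ both depend on a block $C$. For each of the two functions, choose two points that differ only in $\bfs_C$ and at which it takes different values. Let $X$ consist of these points. By continuity, they also witness the dependence of $y_{\theta(Q)}$ and $z_{\theta(Q)}$ on $C$ for all $Q$ near $Q^0$. Among these $Q$, choose one in $\mathcal{U}$ that has the properties in Lemma~\ref{lem:grid}. Then (\ref{eq:persist}) contradicts that lemma. \bsquare

\subsubsection*{Proof of Corollary~\ref{cor:net}}
Polynomials in $\bfx$ of bounded degree form an analytic family in their coefficients. If $\bfx$ takes values in a compact set $H$, a real analytic $\phi$ has a bounded holomorphic extension to a complex neighborhood of $\{\theta^0\}\times H$, for every $\theta^0$. So $\phi(\theta,\bfx(\bfs))$ is an analytic family. Apply Theorem~\ref{thm:ds} to each of the countably many pairs of families. \bsquare

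\subsubsection*{Proof of Theorem~\ref{thm:alg}}
For a set $C$ of sources, put
\begin{equation}
W_C={\rm span}\{\bfx(\bfs)-\bfx(\bfs'):\ \bfs\mbox{ and }\bfs'\mbox{ agree outside }C\}\subset\RR^p. \label{eq:W}
\end{equation}
The form $\bfc^T\bfx$ does not depend on $\bfs_C$ if and only if $\bfc\perp W_C$. For each block choose a basis of $W_C$ consisting of such differences, and let $X$ contain the points used. Then $\bfc^T\bfx$ and $\bfd^T\bfx$ are separated if and only if all the finitely many polynomials $\eta=(\bfc^T\bfa)(\bfd^T\bfa')$ vanish, where $\bfa,\bfa'$ belong to the basis of one block.

Let $\cR$ be the algebra of complex functions on $\cM^m$ generated by the moments $\int w\,\bfx^\gamma dQ$. Its elements are polynomials along segments. If two of them are non-zero, both are non-zero polynomials on a suitable segment, so $\cR$ is an integral domain. For the same reason, and by continuity, a non-zero element is non-zero on an open dense set. For $y=\bfc^T\bfx$ and $z=\bfd^T\bfx$, the functions (\ref{eq:D}) belong to $\cR[\bfc,\bfd]$.

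We use the following fact \cite[Proposition 5.23]{AM69}. If $\cR\subset\mathcal{S}$ are integral domains and $\mathcal{S}$ is a finitely generated $\cR$-algebra, there is a non-zero $g_0\in\cR$ such that every homomorphism from $\cR$ to an algebraically closed field that is non-zero on $g_0$ extends to $\mathcal{S}$.

Fix $\eta$, and let $\mathfrak{a}\subset\cR[\bfc,\bfd,\zeta]$ be the ideal generated by $1-\zeta\eta$ and all $D_{\alpha\beta}$. Suppose that $\mathfrak{a}\cap\cR=\{0\}$. Then $\mathfrak{a}$ lies in a prime ideal disjoint from the multiplicative set $\cR\setminus\{0\}$. Let $\mathcal{S}$ be the quotient by this prime, and let $g_0$ be as above. Choose $Q$ as in Lemma~\ref{lem:grid} with $g_0(Q)\ne0$. Evaluation at $Q$ extends to a homomorphism $\mathcal{S}\to\mathbb{C}$. This yields complex vectors $\bfc,\bfd$ at which all $D_{\alpha\beta}$ vanish under $Q$ while $\eta\ne0$, contrary to Lemma~\ref{lem:grid}.

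Hence $\mathfrak{a}$ contains a non-zero $g_\eta\in\cR$. Its expression in the generators involves finitely many $D_{\alpha\beta}$. If these vanish at $(\bfc,\bfd,Q)$ and $\eta(\bfc,\bfd)\ne0$, then substituting $\zeta=1/\eta$ gives $g_\eta(Q)=0$. Thus $g=\prod_\eta g_\eta$ has the required properties, with $n_0$ the largest value of $\alpha+\beta$ that occurs. \bsquare

\subsubsection*{Proof of Theorem~\ref{thm:lin}}
i) {\it The independence relations of $\bfx$.} With $W_C$ as in (\ref{eq:W}), a pair $(U,V)$ belongs to the signature if and only if
\begin{equation}
U\perp W_C\quad\mbox{or}\quad V\perp W_C\qquad\mbox{for every block }C. \label{eq:pattern}
\end{equation}
The condition is sufficient because the blocks are independent. If it fails, some $\bfc\in U$ and $\bfd\in V$ give forms that are not separated, and these are dependent by regularity.

\medskip\noindent
ii) {\it The covariance of $\bfx$.} Let $\bfx-E\bfx=\sum_T\bfx_T$ be the Hoeffding decomposition \cite{Efron81} with respect to the independent blocks. Here $T$ runs over non-empty sets of blocks, the $\bfx_T$ are mutually uncorrelated, and $\sum_{T\ni C}\bfx_T=\bfx-E(\bfx\mid\bfs_{(-C)})$. Put
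\[
\Sigma_C=\sum_{T\ni C}\frac{{\rm cov}(\bfx_T)}{|T|},\qquad\mbox{so that}\qquad{\rm cov}(\bfx)=\sum_C\Sigma_C.
\]
We have $\bfc^T\Sigma_C\bfc=0$ if and only if $\bfc^T\bfx=E(\bfc^T\bfx\mid\bfs_{(-C)})$ almost surely. By continuity and full support, this means $\bfc\perp W_C$. So $\Sigma_C$ has range exactly $W_C$.

\medskip\noindent
iii) {\it Construction for (a).} Put $\B=\B(\bfs^\circ)$, and let $\bfa_1,\dots,\bfa_p$ be the columns of $\A=\A(\bfs^\circ)$. Differentiating (\ref{eq:gen}) at $\bfs^\circ$ gives
\[
\frac{\partial\bfx}{\partial e_i}=\frac{\partial h_i}{\partial e_i}\,\bfa_i,\qquad
\frac{\partial\bfx}{\partial\bfu}=\A\bLambda(\bfs^\circ).
\]
A derivative of $\bfx$ with respect to a source in $C$ lies in $W_C$. For each block with $n_C=\dim W_C\ge1$, list the following vectors of $W_C$:
\begin{itemize}
\item the vectors $\bfa_i$ with $e_i\in C$;
\item the non-zero vectors $\partial\bfx/\partial u_k$ at $\bfs^\circ$ with $u_k\in C$;
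\item $2n_C-1$ further vectors, any $n_C$ of which span $W_C$, as in phase retrieval \cite{Balan06}.
\end{itemize}
Multiply them by a positive number so small that $\Sigma_C-\sum\bfa\bfa^T$, summed over the list, is still positive definite on $W_C$. Write this matrix as ${\bf H}_C{\bf H}_C^T$ with ${\bf H}_C$ of size $p\times n_C$, and append the columns of ${\bf H}_C$ to the list. They lie in $W_C$, and now $\sum\bfa\bfa^T=\Sigma_C$.

Define $\tilde\bfx=\sum_\bfa\bfa\,\xi_\bfa$, summed over all entries of all lists, where the $\xi_\bfa$ are independent uniform variables with mean zero and variance one. Then ${\rm cov}(\tilde\bfx)={\rm cov}(\bfx)$. If (\ref{eq:pattern}) holds, the forms of $\tilde\bfx$ given by $U$ and by $V$ involve disjoint sets of the $\xi_\bfa$, so they are independent. If it fails for $C$, each of $U^\perp$ and $V^\perp$ contains at most $n_C-1$ of the $2n_C-1$ further vectors. One of these lies in neither, and the D-S theorem gives dependence. So $\tilde\bfx$ and $\bfx$ have the same signature.

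Finally, $(\I-\B)\tilde\bfx=\sum_\bfa\A^{-1}\bfa\,\xi_\bfa$. Collect into $\tilde e_i$ the terms for which $\A^{-1}\bfa$ is a multiple of the $i$-th coordinate vector. There is at least one, coming from $\bfa_i$. Thus $\tilde e_i$ is bounded and non-constant, and hence non-Gaussian. The other terms form $\bLambda\bff$. This is a model (\ref{eq:lv}) with all the properties in (a).

\medskip\noindent
iv) {\it Construction for (b).} Count each variable among its own descendants. As the model is non-cancelling, the coordinates that are not identically zero on $W_{\{e_i\}}$ are exactly the descendants of $x_i$. Choose $\bfa_i\in W_{\{e_i\}}$ that is non-zero in all these coordinates and has $i$-th entry one. Put $\A=[\bfa_1,\dots,\bfa_p]$ and $\B=\I-\A^{-1}$. The matrix ${\bf N}=\A-\I$ is nilpotent, and its support is the strict ancestor relation. The identities $\B={\bf N}-{\bf N}^2+\cdots$ and ${\bf N}=\B+\B^2+\cdots$ show that the graph of $\B$ has this same ancestor relation.

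Likewise, the set $S_C$ of coordinates that are not identically zero on $W_C$ is closed under taking descendants. Repeat iii) with the new $\bfa_i$, omitting the vectors $\partial\bfx/\partial u_k$. Choose the $2n_C-1$ further vectors with support exactly $S_C$. After multiplying ${\bf H}_C$ on the right by a generic orthogonal matrix, its columns also have support $S_C$. For each such vector $\bfa$, the loading $\A^{-1}\bfa$ is supported in $S_C$. All descendants of the corresponding latent variable therefore lie in $S_C$, where its total effects $\bfa$ are non-zero. So the linear model is non-cancelling. \bsquare

\subsubsection*{Proof of Corollary~\ref{cor:hybrid}}
Fix a unit and its linear counterpart from Theorem~\ref{thm:lin}(a). The run of the algorithm is also a run on the counterpart, so we first work in (\ref{eq:lv}).

Let $K$ be the head after a top-down step, or the set of remaining variables after a bottom-up step, and let $L$ be its complement. By the D-S theorem, each accepted test says that two forms share no entry of $\bfe$ or $\bff$. In the top-down stage, later residuals are linear combinations of earlier ones, so the current residuals share no entry with $\bfx_K$. In the bottom-up stage, the same holds for the residuals of the removed variables. In both cases there are $|L|$ forms $\bfr$ that share no entry with $\bfx_K$ and such that $(\bfx_K,\bfr)$ is an invertible linear transform of $\bfx$.

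Write $(\bfx_K,\bfr)={\bf T}(\bLambda\bff+\bfe)$ with ${\bf T}$ invertible. For $i\in K$, $e_i$ occurs in $x_i$ because $a_{ii}\ne0$. Hence ${\bf T}_{LK}=0$, and ${\bf T}_{KK}$ and ${\bf T}_{LL}$ are invertible. Every $e_j$ with $j\in L$ then occurs in $\bfr$, so ${\bf T}_{KL}=\A_{KL}=0$. Inverting $\A$ gives $\B_{KL}=0$. A latent confounder with children in both $K$ and $L$ would occur in both $\bfx_K$ and $\bfr$, so there is none. These conclusions are trivial if $K$ or $L$ is empty.

If the output places $x_i$ before $x_j$, some such $K$ contains $i$ but not $j$, so $b_{ij}=0$. If $x_j$ is ordered and $K$ is its set of predecessors, the conclusions hold for both $K$ and $K\cup\{j\}$. Then $x_j-\B_{jK}\bfx_K=(\bLambda\bff+\bfe)_j$ is independent of $\bfx_K$, so least squares returns $\B_{jK}$.

Since $\B$ is the matrix of derivatives at an arbitrary unit, the assertions about derivatives follow. The independence of the residual from $\bfx_K$ is part of the signature. It therefore holds in the original model, where it implies separation by regularity. \bsquare

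\end{document}
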